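# Minimax Regret of Jointly Unimodal Contextual Bandits Under Arbitrary Context Arrivals

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the contextual unimodal multi-armed bandit (MAB) of Qureshi and Tekin, the expected reward is unimodal over $A$ ordered arms and over $X$ ordered contexts, and the contexts arrive in an arbitrary exogenous order. The model was proposed in the expectation that the two unimodalities together make the regret sublinear in both $A$ and $X$. We prove that they do, for every arrival sequence, and we find the optimal rate. Up to logarithmic factors, the minimax regret over $T$ rounds is $\min\{T,\sqrt{XAT},A^{1/3}T^{2/3}\}$. No smoothness or minimum gap is assumed, and the algorithm takes polylogarithmic time per round. We also determine the minimax regret under each unimodality alone. Unimodality over arms gives no worst-case gain, and unimodality over contexts leaves an additional term $A\sqrt T$. For example, when $X=A=\sqrt T$, either property alone forces linear regret, whereas the two together give $T^{5/6}$. The cause is combinatorial: joint unimodality forbids the permutation patterns 2413 and 3142 among well-separated good arms.**

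***Index Terms*—Contextual MAB, unimodal MAB, minimax regret, shape constraints, pattern avoidance, resource allocation.**

## I. Introduction

A radio often has to choose a transmission parameter after observing a quantity that it does not control. It may choose a rate given the harvested power, a power given the requested rate, or a rate given the assigned channel. Qureshi and Tekin [1] observed that the expected reward in these problems is unimodal both in the chosen parameter (the arm) and in the observed quantity (the context). They asked how this structure and the context arrivals together affect learning, with the aim of making the regret sublinear in the numbers of arms and contexts.

Their algorithm, CUL, has a gap-dependent regret bound of order $\sum_x\sum_a\gamma_{x,a}\log T$, where the inner sum runs over neighbors of the optimal arm. The coefficients $\gamma_{x,a}\in[0,1]$ depend on the arrivals and on the algorithm's own choices. They can be small for favorable arrivals, but in the unfavorable experiment of [1] unimodality over contexts brings almost no benefit. This leaves open what joint unimodality guarantees for every arrival sequence, and whether it is worth more than its two parts.

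There is a reason for pessimism. A unimodal reward can be almost flat apart from one good arm, and finding an arm that is better by $\epsilon$ then takes about $A/\epsilon^2$ rounds. Moreover, some arm's reward can change by $\epsilon$ at about $A/\epsilon$ places along the context axis. A new search at each place would take $A^2/\epsilon^3$ rounds in total.

We show that about $A/\epsilon^3$ rounds suffice. If the good arms of four contexts form a pinwheel, the two unimodalities force a cycle of strict inequalities, which is impossible. As a result, the approximate location of a good arm can change only rarely. A search among $2^j$ arms is needed only about $A/2^j$ times per reward level, so every search width has about the same total cost.

The contributions are the following.

- We give an algorithm, Joint Unimodal Search (JUS), with regret $\tilde O(A^{1/3}T^{2/3})$ for every jointly unimodal instance and every arrival sequence (Theorem 1). The number of contexts enters through one factor $\log X$.
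- We give a second algorithm with regret $\tilde O(A\sqrt T+A^{1/3}T^{2/3})$ when the reward is unimodal over contexts only (Theorem 2).
- We prove lower bounds that determine the minimax regret of each structure up to logarithmic factors, for all $X$, $A$ and $T$ (Theorem 3).

Throughout, $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $X$, $A$ and $T$. Section II reviews earlier work and Section III states the problem. Sections IV and V present and analyze JUS. Section VI treats unimodality over contexts alone, Section VII determines the minimax regret, and Section VIII concludes.

## II. Related Work

### A. Unimodal Bandits

Unimodality over arms was studied in [2] and [3]. For a fixed instance and $T\to\infty$, only the neighbors of the best arm contribute to the leading term of the regret [3]. This gain is not uniform over instances, and a linear dependence on $A$ is known to be unavoidable in worst-case best-arm identification [4]. Joint unimodality was introduced in [1], which gives no lower bound. The gap-dependent bound of [1] and our gap-free bounds concern different regimes, and neither implies the other.

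### B. Structured Contextual Bandits

The closest minimax result is due to Chatterjee and Sen [5]. They obtain $\tilde\Theta(T^{2/3})$ for two arms with monotone rewards and i.i.d. contexts. Online isotonic regression under arbitrary arrivals is treated in [6].

For our problem, the best bound polylogarithmic in $X$ that we can extract from existing general results is $\tilde O(A^{2/3}T^{2/3})$. To obtain it, round the rewards to multiples of $\epsilon$, which gives an $\epsilon$-optimal policy with $O(A/\epsilon)$ constant pieces. Exp4 [7] over all such policies has regret $\tilde O(\epsilon T+A\sqrt{T/\epsilon})$.

Other ways of sharing information across contexts assume a Lipschitz condition [8] or a few groups of identical contexts [9], [10]. Neither assumption holds here. Table I compares the guarantees.

**TABLE I. Regret guarantees (all rates are capped at $T$)**

| Structure | Source | Regret |
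|---|---|---|
| Joint | CUL [1] | gap-dependent, up to order $X\log T$ |
| Monotone, $A=2$, i.i.d. contexts | [5] | $\tilde\Theta(T^{2/3})$ |
| Contexts only, or joint | Exp4 [7] with rounding | $\tilde O(A^{2/3}T^{2/3})$ |
| Arms only | standard arguments | $\tilde\Theta(\sqrt{XAT})$ |
| Contexts only, or both with ties allowed | this paper | $\tilde\Theta(\min\{\sqrt{XAT},\,A\sqrt T+A^{1/3}T^{2/3}\})$ |
| Joint | this paper | $\tilde\Theta(\min\{\sqrt{XAT},\,A^{1/3}T^{2/3}\})$ |

### C. Techniques

Noiseless optimization of arrays with unimodal rows and columns is studied in [11]. The permutations that avoid 2413 and 3142 are the separable permutations [12]. Our Lemma 2 is in the spirit of the linear bound of Marcus and Tardos for pattern-avoiding matrices [13], but has a direct proof.

JUS uses adaptive context partitions as in [8]. It tests few arms per context, stops poor tests early and shares the winners, devices that also appear in work on context-lumpable bandits [9], [10]. It handles overlapping experiments by optimistic concurrency control [14]. The second algorithm combines a rank-dependent form of inverse gap weighting [15], [16] with defensive forecasting [17]. The lower bounds use the change of measure of [7] and a staircase of the kind used in isotonic problems [6].

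## III. Problem Formulation

### A. The Bandit Model

Let $\mathcal X=\{1,\dots,X\}$ and $\mathcal A=\{1,\dots,A\}$, with $A\ge2$. A sequence of contexts $x_1,\dots,x_T$ is fixed in advance. The learner knows $X$, $A$ and $T$, but not the sequence.

In round $t$ the learner observes $x_t$, selects an arm $a_t$, possibly at random, and observes $r_t(a_t)$. The reward vectors $r_t\in[0,1]^A$ are independent across rounds, with $\mathbb E[r_t(a)]=\mu(x_t,a)$. We view the unknown function $\mu$ as a matrix with one row per context and one column per arm.

### B. Unimodality

*Definition 1:* A finite sequence is *unimodal* if it strictly increases up to some index and strictly decreases after it, where either part may be empty. It is *weakly unimodal* if ties are allowed. We consider four classes of matrices:

- $\mathcal U_{\rm arm}$: every row is unimodal.
- $\mathcal U_{\rm ctx}$: every column is unimodal.
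- $\mathcal U_{\rm joint}=\mathcal U_{\rm arm}\cap\mathcal U_{\rm ctx}$.
- $\mathcal U_{\rm weak}$: every row and every column is weakly unimodal.

The class $\mathcal U_{\rm joint}$ is the model of [1, Def. 1]. The peaks are unknown, and differences between entries may be arbitrarily small.

We use three properties of a unimodal sequence $f$ with values in $[0,1]$. Its superlevel sets are intervals. Its total variation is at most 2. Finally, if $l$ lies strictly between $k$ and $m$, in either order, then
$$f(m)\ge f(l)\ \Longrightarrow\ f(l)>f(k).\tag{1}$$

### C. Regret

Let $\mu^*(x)=\max_a\mu(x,a)$ and $\Delta(x,a)=\mu^*(x)-\mu(x,a)$. The regret is $R(T)=\sum_{t=1}^T\Delta(x_t,a_t)$. The minimax regret $R^*(\mathcal U)$ is the infimum over algorithms of the supremum of $\mathbb E[R(T)]$ over context sequences and reward distributions with $\mu\in\mathcal U$.

## IV. The Learning Algorithm

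JUS runs short experiments, called sessions, on intervals of contexts. A session tests only polylogarithmically many arms, which it selects using lists shared with the other sessions. The algorithm has one integer parameter $K\ge1$. Set
$$J=\lceil\log_2A\rceil,\quad H=\lceil\log_2X\rceil+1,\quad L=\lceil\ln(2AT)\rceil,$$
$$\Lambda=4JH+1,\quad \eta_i=2^{-i-3},\quad M=384\Lambda^2L,\quad \tau=M\sum_{i=1}^K4^i.$$

### A. Nodes, Blocks and Sessions

The *nodes* are intervals of contexts that form a binary tree with root $\mathcal X$. The children of a node with $n\ge2$ contexts are its first $\lceil n/2\rceil$ and its last $\lfloor n/2\rfloor$ contexts. Each context lies in at most $H$ nodes.

For $0\le j\le J$, the *blocks of scale $j$* are the nonempty sets $\{(k-1)2^j+1,\dots,k2^j\}\cap\mathcal A$, each labeled with its scale. Their number $m_j$ is at most $2A/2^j$. The *ends* of a block are its smallest and its largest arm.

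Initially one session is open, at the root. Each round is given to the open session whose node contains $x_t$. After receiving $\tau$ rounds, a session closes and a new session opens at each child of its node. If the node is a leaf, a new session opens at the same leaf. The nodes of the open sessions therefore always partition $\mathcal X$.

### B. Tests

A session keeps an *incumbent* arm and a value $v$, and passes through stages $i=1,\dots,K$. In stage $i$, a *test of arm $a$ against $s$* occupies a slot of exactly $n_i=L/\eta_i^2$ rounds of the session.

The test plays $a$ repeatedly. If the average of its first $n$ rewards is below $s-\sqrt{L/n}$ for some $n\le n_i$, the test fails at that point, and the incumbent is played for the rest of the slot. Otherwise the arm *passes*. Rewards from rounds that merely fill a slot are ignored.

### C. Shared Lists

A *level* is a pair $\ell=(i,z)$, where $1\le i\le K$ and $z\in(0,1)$ is a multiple of $4\eta_i$. For each level $\ell$, scale $j<J$ and node $I$, there is a list $\mathcal L(\ell,j,I)$. It is initially empty and can hold four blocks of scale $j$. Blocks are never removed.

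The *menu* of $(\ell,C)$ consists of the block $\mathcal A$ of scale $J$ and all blocks in the lists $\mathcal L(\ell,j,I)$ with $j<J$ and $I\supseteq C$. It contains at most $\Lambda$ blocks.

```
Algorithm 1  JUS: one session at node C
 1: v ← 0, incumbent ← arm 1
 2: for i = 1,…,K do                                    (stage)
 3:   repeat twice                                      (search)
 4:     z ← v + 4η_i,  ℓ ← (i, z)
 5:     repeat Λ times                                  (attempt)
 6:       read the menu of (ℓ, C)
 7:       for each block B on the menu do
 8:         test both ends of B against z + 2η_i
 9:         draw an arm uniformly from B and test it against z + 4η_i
10:       play the incumbent until the attempt has used 3Λ slots
11:       apply the update rule
12:     if some arm passed a test during this search then
13:       incumbent ← such an arm,  v ← z
```

The menu is read at the start of an attempt's first round, and the update rule is applied at the end of its last round. The attempt is *valid* if none of the lists that make up its menu changed in between. For an arm $a$, let $j(a)$ be the smallest scale of a menu block containing $a$.

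*Update rule:* Do nothing unless the attempt is valid, no test in line 8 was passed, and some drawn arm with $j(a)\ge1$ passed in line 9. Among such arms choose one with the largest $j(a)$, and put $j=j(a)-1$. Append the block of scale $j$ containing $a$ to $\mathcal L(\ell,j,I)$, where $I$ is the largest node containing $C$ whose list is not full. If there is no such node, do nothing.

All ties are broken by a fixed rule. An appended block was not on the menu, so the blocks in a list are distinct.

Stage $i$ lasts $6\Lambda^2n_i=M4^i$ rounds, in agreement with the definition of $\tau$. It raises $v$ by at most $2^{-i}$, so every $z$ in line 4 defines a level and every test threshold lies in $(v,1)$. If only nonempty lists are stored, each round takes polylogarithmic time.

## V. Regret Analysis of JUS

### A. Preliminaries

Fix $\mu\in\mathcal U_{\rm joint}$ and a context sequence. Since all durations are fixed, the assignment of rounds to sessions, attempts and slots is deterministic.

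Let $\mathcal E$ be the event that, for every arm $a$ and every initial segment $t_1<\dots<t_n\le T$ of every slot,
$$\Big|\frac1n\sum_{k=1}^n\big(r_{t_k}(a)-\mu(x_{t_k},a)\big)\Big|\le\sqrt{L/n}.$$
There are at most $T$ such segments, so Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le2ATe^{-2L}\le1/T$. The event $\mathcal E$ depends on the reward vectors only, and not on the algorithm's draws.

On $\mathcal E$, a test of $a$ against $s$ in stage $i$ at node $C$ has the following properties.

- **(T1)** If $\mu(x,a)\ge s$ for all $x\in C$, the test does not fail.
- **(T2)** If $a$ passes, then $\mu(x,a)\ge s-2\eta_i$ for some $x\in C$.
- **(T3)** The sum of $s-\mu(x_t,a)$ over the plays made before the test stops is at most $3L/\eta_i$.

The first two follow directly from the definition of $\mathcal E$. For (T3), suppose that $n$ plays were made. The test survived the first $n-1$, which therefore contribute at most $2\sqrt{L(n-1)}\le2L/\eta_i$. The last play contributes at most 1.

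For a node $C$, define
$$u(C)=\max_a\min_{x\in C}\mu(x,a),\qquad \omega(C)=\max_a\max_{x,x'\in C}|\mu(x,a)-\mu(x',a)|.$$
A search at level $(i,z)$ and node $C$ is *feasible* if $u(C)\ge z+4\eta_i$. It is a *miss* if it is feasible, it ends by round $T$, and no arm passes a test during it.

### B. Main Result

*Theorem 1:* Let $\rho=\big(T/(A(JH)^3L^2)\big)^{1/3}$ and $K=\max\{1,\lceil\log_2\rho\rceil\}$. There is an absolute constant $c$ such that, for every $\mu\in\mathcal U_{\rm joint}$ and every context sequence, JUS satisfies
$$\mathbb E[R(T)]\le c\,A^{1/3}T^{2/3}\,\ln(2A)\,\ln(2X)\,\ln^{2/3}(2AT).$$

### C. Proof of Theorem 1

We prove four lemmas and then sum the regret. The first two concern only the matrix $\mu$. Given a threshold $\theta$, say that arm $a$ is *high* at $x$ if $\mu(x,a)\ge\theta$.

*Lemma 1 (No pinwheel):* No $4\times4$ submatrix of $\mu$, with rows and columns in their natural order, has its high entries exactly at the positions $(k,\pi(k))$ for $\pi=2413$ or $\pi=3142$.

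*Proof:* Reversing the order of the contexts exchanges the two patterns, so consider 2413. Call the submatrix $f$. Its high entries are boxed:
$$\begin{pmatrix}\cdot&\boxed{f_{12}}&\cdot&\cdot\\ \cdot&f_{22}&f_{23}&\boxed{f_{24}}\\ \boxed{f_{31}}&f_{32}&f_{33}&\cdot\\ \cdot&\cdot&\boxed{f_{43}}&\cdot\end{pmatrix}.$$
Apply (1) to row 2, column 3, row 3 and column 2 in turn. This gives $f_{22}<f_{23}<f_{33}<f_{32}<f_{22}$, a contradiction. ∎

Say that a context $x$ is *confined* to a block $B$ if some arm of $B$ is high at $x$ but neither end of $B$ is. The high arms at $x$ form an interval, so in this case they all lie in $B$. In particular, $x$ is confined to at most one block of each scale.

With each block $B$ associate three intervals of contexts, possibly empty:

1. the contexts at which the lower end of $B$ is high;
2. the contexts at which the upper end of $B$ is high;
3. the smallest interval that contains all contexts confined to $B$.

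A node is *$j$-regular* if, for each of the $3m_j$ intervals associated with blocks of scale $j$, it is contained in that interval or disjoint from it. Leaves are $j$-regular, and so are the children of a $j$-regular node.

*Lemma 2:* At most $6m_j(H-1)$ nodes are not $j$-regular. The contexts of a $j$-regular node are confined to at most three different blocks of scale $j$.

*Proof:* A node that is not $j$-regular contains two adjacent contexts on opposite sides of a boundary of one of the $3m_j$ intervals. There are at most $6m_j$ such pairs, and each lies in at most $H-1$ nodes.

Now let $I$ be $j$-regular, and suppose that it contains contexts confined to four blocks $B_1<B_2<B_3<B_4$. Let $y,y'\in I$ be confined to $B_1$ and $B_4$, respectively. The node $I$ meets the third interval of $B_2$ and that of $B_3$, so it lies inside both. Hence each of $B_2$ and $B_3$ has a confined context at or before $\min I$, and one at or after $\max I$. These contexts differ from $y$ and $y'$.

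If $y'<y$, we obtain four increasing contexts confined to $B_2,B_4,B_1,B_3$. If $y<y'$, we obtain four increasing contexts confined to $B_3,B_1,B_4,B_2$. Choose one high arm for each context. By confinement, none of these arms is high at any of the other three contexts. This contradicts Lemma 1. ∎

For a level $\ell=(i,z)$, the words high, confined and regular will refer to the threshold $\theta=z+2\eta_i$.

*Lemma 3:* Assume $\mathcal E$, fix a level $\ell$, and let $I$ be $j$-regular. Whenever a session at a node $C\subseteq I$ tries to append a block of scale $j$ at level $\ell$, the list $\mathcal L(\ell,j,I)$ is not full.

*Proof:* Suppose that the list holds four blocks, and let $B$ be one of them. It was appended by a session at a node inside $I$, after an arm of $B$ passed a test against $z+4\eta_i$. By (T2), that arm is high at some $x_B\in I$.

If an end of $B$ were high at $x_B$, it would be high throughout $I$ by regularity. The current attempt is valid, so $B$ is on its menu. By (T1) this end would have passed in line 8, and the session would not be trying to append. Therefore $x_B$ is confined to $B$. This holds for all four blocks, contrary to Lemma 2. ∎

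*Lemma 4:* Conditionally on any reward vectors in $\mathcal E$, the expected number of misses at each level is at most $240AJH$.

*Proof:* Fix the reward vectors and a level $\ell=(i,z)$.

*Step 1: Total weight of the lists.* Give weight $2^j$ to each block of scale $j$ appended at level $\ell$. By Lemma 3 and the update rule, a node with a $j$-regular proper ancestor never receives a block of scale $j$. Thus only the root and the children of nodes that are not $j$-regular can receive one. By Lemma 2 there are at most $1+12m_j(H-1)\le12m_jH$ such nodes. The total weight ever appended is therefore at most
$$\sum_{j<J}2^j\cdot4\cdot12m_jH\le96AJH.\tag{2}$$

*Step 2: Reduction to valid attempts.* Call a node *regular* if it is $j$-regular for all $j<J$. At most $\sum_j6m_jH\le24AH$ nodes are not regular. None is a leaf, so each hosts at most one session, which makes at most two searches at level $\ell$. These nodes account for at most $48AH$ misses.

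The lists that make up one menu change at most $4JH=\Lambda-1$ times in total. The $\Lambda$ attempts of a search occupy disjoint periods of time. Hence every completed search contains a valid attempt.

Call a completed attempt *critical* if it belongs to a feasible search at level $\ell$ and a regular node, it is valid, and no test in its line 8 is passed. Every miss at level $\ell$ and a regular node contains a critical attempt.

*Step 3: Progress of a critical attempt.* Order the attempts of all sessions that end by round $T$ according to their last rounds. This order is deterministic. Let $U_k$ be the independent random numbers that the $k$th attempt uses in line 9, and let $\mathcal F_k=\sigma(U_1,\dots,U_k)$.

An attempt affects no list and no other test before it ends. By induction, the level, the menu and the validity of the $k$th attempt are $\mathcal F_{k-1}$-measurable. So are the outcomes of its line 8, because the rewards are fixed. Whether the attempt is critical is thus determined by $\mathcal F_{k-1}$, while $U_k$ is independent of $\mathcal F_{k-1}$.

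Suppose that it is critical, at node $C$. By feasibility some arm $a^\circ$ has $\mu(x,a^\circ)\ge z+4\eta_i$ on all of $C$. Let $j^\circ=j(a^\circ)$. If $j^\circ$ were 0, then $a^\circ$ would be an end of a menu block and would pass in line 8. So $j^\circ\ge1$.

With conditional probability at least $2^{-j^\circ}$, the arm $a^\circ$ is drawn from its menu block of scale $j^\circ$. It then passes by (T1), and the update rule selects a block of scale at least $j^\circ-1$. By Lemma 3 with $I=C$, there is room for this block. The conditional expected weight appended by the attempt is therefore at least $2^{-j^\circ}2^{j^\circ-1}=1/2$.

By (2), the expected number of critical attempts is at most $192AJH$. Adding the $48AH$ misses of Step 2 proves the lemma. ∎

We now bound the regret on $\mathcal E$. Consider a session at node $C$. Let $S$ be the sum of $2^{1-i'}$ over its misses, where $i'$ is the stage of the miss. We claim that throughout stage $i$,
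$$u(C)-v\le2^{1-i}+S.\tag{3}$$

At the start of stage 1 we have $u(C)-v\le1$. Suppose that $u(C)-v\le2^{1-i}$ at the start of stage $i$, and that the stage ends without a miss. If both searches found an arm, then $v$ rose by $8\eta_i=2^{-i}$. Otherwise one search was not feasible, so $u(C)<v+8\eta_i$ at that time. In both cases $u(C)-v\le2^{-i}$ at the end of the stage. If the first miss occurs in stage $i'$, the bound $2^{1-i'}$ holds from then on, since $v$ never decreases. This proves (3).

For $x\in C$ we have $\mu^*(x)\le u(C)+\omega(C)$. By (T2), the incumbent has mean at least $v$ somewhere in $C$, and so at least $v-\omega(C)$ everywhere in $C$. A play of the incumbent thus costs at most $u(C)-v+2\omega(C)$. A play of arm $a$ in a test against $s\ge v$ costs at most the same amount plus $s-\mu(x_t,a)$.

Stage $i$ has $M4^i$ rounds and at most $6\Lambda^2$ tests. By (3) and (T3), the regret of the session, whether completed or not, is at most
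$$\sum_{i=1}^K\Big(M4^i2^{1-i}+\frac{18\Lambda^2L}{\eta_i}\Big)+2\tau\omega(C)+\tau S\ \le\ 5M2^K+2\tau\omega(C)+\tau S.\tag{4}$$

We sum the three terms of (4) over all sessions.

- There are at most $1+2T/\tau$ sessions, and $\tau\ge M4^K$. The first term contributes at most $3\tau+10T2^{-K}$.
- Nodes of equal depth are disjoint, and each column has total variation at most 2. Leaves have $\omega=0$, and other nodes host at most one session. The second term contributes at most $4\tau AH$.
- Stage $i$ has fewer than $2^{i+1}$ levels. By Lemma 4, the third term contributes at most $\tau\sum_{i\le K}2^{1-i}2^{i+1}\cdot240AJH=960\tau KAJH$ in expectation.

The event $\mathcal E^c$ adds at most 1. Since $\tau=O((JH)^2L4^K)$, we obtain
$$\mathbb E[R(T)]\le1+10T2^{-K}+967\tau KAJH=O\big(T2^{-K}+K4^KA(JH)^3L\big).$$

If $\rho>1$, then $\rho\le2^K\le2\rho$ and $K\le L$, so both terms are $O(T/\rho)$. If $\rho\le1$, then $R(T)\le T\le T/\rho$. Finally, $T/\rho=A^{1/3}T^{2/3}JHL^{2/3}$. This proves Theorem 1. ∎

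## VI. Learning With Unimodality Over Contexts Alone

To measure the value of joint unimodality, we need the optimal rate when the rows are unconstrained. It is attained by a different algorithm, Rank-Weighted Exploration (RWE).

### A. The Algorithm

Fix a power of two $\epsilon\le1$. A *bet* is a tuple $\beta=(a,I,c,\sigma)$, where $a$ is an arm, $I$ is any interval of contexts, $c\in[0,1]$ is a multiple of $\epsilon/2$, and $\sigma\in\{-1,1\}$. There are at most $6AX^2/\epsilon$ bets. Each has a wealth $W_\beta$, initially 1.

In round $t$, the *stake* of $\beta$ against a forecast $y\in[0,1]$ is
$$g_\beta(y)=\mathbf 1\{x_t\in I\}\max\{\sigma(c-y),0\}.$$
The forecast $\hat\mu_t(a)$ is a root of $\sum_\beta W_\beta\,\sigma\,g_\beta(y)$, summed over the bets on $a$. A root exists because the sum is continuous, nonnegative at 0 and nonpositive at 1. Write $g_{\beta,t}=g_\beta(\hat\mu_t(a))$.

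Rank the arms by decreasing forecast. Let $\hat\Delta_t(a)=\max_b\hat\mu_t(b)-\hat\mu_t(a)$ and $h=\sum_{k\le A}1/k$. The arm $a$ of rank $k\ge2$ is played with probability
$$p_t(a)=\frac{\epsilon}{h\,k\,\max\{\hat\Delta_t(a),\epsilon\}}.\tag{5}$$
The top arm receives the remaining probability, which is at least $1/h$, the value of (5) for $k=1$. After the reward is observed, the wealth of each bet on $a_t$ is multiplied by $1+\frac12\sigma g_{\beta,t}\big(r_t(a_t)-\hat\mu_t(a_t)\big)$.

### B. Regret Bound

*Theorem 2:* Let $\epsilon$ be the largest power of two not exceeding $\min\{1,\max\{A/\sqrt T,(A/T)^{1/3}\}\}$. If every column of $\mu$ is weakly unimodal, then for every context sequence RWE satisfies
$$\mathbb E[R(T)]=O\big((A\sqrt T+A^{1/3}T^{2/3})\ln^4(XAT)\big).$$

### C. Proof of Theorem 2

Let $L'=\ln(6AX^2/\epsilon)$ and $\mathcal D=\{1,1/2,\dots,\epsilon\}$. Call a bet *true* if $\sigma(\mu(x,a)-c)\ge0$ for all $x\in I$.

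*Lemma 5:* Every true bet $\beta$ on an arm $a$ satisfies $\mathbb E\sum_tp_t(a)g_{\beta,t}^2\le4L'$.

*Proof:* The choice of forecast keeps the total wealth constant, and all wealths are positive. So $\ln W_\beta\le L'$ at all times. For a true bet, $\sigma(\mu(x_t,a)-\hat\mu_t(a))\ge g_{\beta,t}$ whenever $g_{\beta,t}>0$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, the conditional expected increase of $\ln W_\beta$ in round $t$ is at least $p_t(a)(g_{\beta,t}^2/2-g_{\beta,t}^2/4)$. Sum over $t$. ∎

For $D\in\mathcal D$, rounding a column up to multiples of $D/2$ gives a function that is constant on each of at most $6/D$ intervals. Each interval yields a true bet with $\sigma=-1$, whose stake is at least $D/2$ when the forecast exceeds the mean by $D$ or more. Define
$$o_t(D)=\sum_ap_t(a)\mathbf 1\{\hat\mu_t(a)\ge\mu(x_t,a)+D\}.$$
Lemma 5 gives
$$\mathbb E\sum_to_t(D)\le96AL'/D^3.\tag{6}$$

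*Lemma 6:* For each $\delta\in\mathcal D$, the contexts can be partitioned into intervals, called $\delta$-pieces, with two properties.

1. Each piece $I$ has a true bet $(a,I,c,1)$ with $c>\mu^*(x)-\delta/2$ for all $x\in I$.
2. For each arm $b$ and each $D\in\mathcal D$ with $D\ge\delta$, at most $27(AD+2)/\delta$ pieces contain a context with $\Delta(x,b)<3D$.

*Proof:* Cut the context axis after a peak of each column. On each resulting interval every column is monotone. Cut each interval once more, where the maximum of the nondecreasing columns overtakes the maximum of the other columns. This gives at most $2A+2\le3A$ segments. On each segment, $\mu^*$ is a maximum of columns that are monotone in one common direction.

Divide each segment into the maximal intervals on which $\mu^*$, rounded down to a multiple of $\delta/2$, has a constant value $c$. If the common direction is increasing, take a nondecreasing column that attains $\mu^*$ at the left end of the piece. It is at least $c$ on the whole piece. The decreasing case is symmetric. This proves the first property.

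For the second, refine the segments by the at most $6/D$ intervals of the rounded column $b$. This gives at most $3A+6/D$ intervals. Within each, the values of $\mu^*$ at contexts with $\Delta(x,b)<3D$ lie in a range of length $4D$. Since $\mu^*$ is monotone there, these contexts meet at most $9D/\delta$ pieces. ∎

Let $\delta_t=\mu^*(x_t)-\max_a\hat\mu_t(a)$. The conditional expected regret in round $t$ equals
$$\delta_t+\sum_ap_t(a)\hat\Delta_t(a)+\sum_ap_t(a)\big(\hat\mu_t(a)-\mu(x_t,a)\big).$$
The second term is at most $\epsilon$ by (5). The third is at most $\epsilon+\sum_{D\in\mathcal D}2D\,o_t(D)$, so by (6) its expected total is at most $\epsilon T+O(AL'/\epsilon^2)$.

It remains to sum $\delta_t$ over the rounds with $\delta_t\ge\epsilon$. For such a round, choose $\delta\in\mathcal D$ with $\delta\le\delta_t<2\delta$. Let $\beta=(a,I,c,1)$ be the bet of the $\delta$-piece containing $x_t$. Choose $D\in\mathcal D$ with $D\le\mu^*(x_t)-\hat\mu_t(a)<2D$. Then $D\ge\delta$ and $g_{\beta,t}\ge D/2$. Call $(\delta,D)$ the *type* of the round.

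Let $k$ be the rank of $a$, and put $q=\epsilon/(2hD)$. By (5), each of the $k$ top-ranked arms, including $a$, has probability at least $q/k$. Each such arm $b$ also has $\hat\mu_t(b)>\mu^*(x_t)-2D$. So either $b$ is overestimated by at least $D$, or $\Delta(x_t,b)<3D$. In the first case $b$ contributes at least $q/k$ to $o_t(D)$. In the second case we use $q/k\le p_t(a)\le4p_t(a)g_{\beta,t}^2/D^2$. Summing over the $k$ arms gives
$$q\le o_t(D)+\frac4{D^2}\sum_{b\in\mathcal A}\mathbf 1\{\Delta(x_t,b)<3D\}\,p_t(a)g_{\beta,t}^2.$$

Let $N_{\delta,D}$ be the number of rounds of type $(\delta,D)$. Sum the last inequality over these rounds. For each $b$, apply Lemma 5 to the pieces counted in Lemma 6. Together with (6), this gives
$$q\,\mathbb E[N_{\delta,D}]\le\frac{96AL'}{D^3}+\frac{16L'}{D^2}\cdot\frac{27A(AD+2)}{\delta}.$$
Since $\epsilon\le\delta\le D$, these rounds contribute at most $2\delta\,\mathbb E[N_{\delta,D}]=O\big(hL'(A^2/\epsilon+A/\epsilon^2)\big)$. Summing over the types,
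$$\mathbb E[R(T)]\le3\epsilon T+O\big(|\mathcal D|^2hL'(A^2/\epsilon+A/\epsilon^2)\big).$$
If $\max\{A/\sqrt T,(A/T)^{1/3}\}\le1$, the choice of $\epsilon$ gives the theorem. Otherwise the theorem follows from $R(T)\le T$. ∎

## VII. The Minimax Regret

### A. Main Result

*Theorem 3:* For all $X\ge1$, $A\ge2$ and $T\ge1$,
$$R^*(\mathcal U_{\rm arm})=\tilde\Theta\big(\min\{T,\sqrt{XAT}\}\big),$$
$$R^*(\mathcal U_{\rm ctx}),\ R^*(\mathcal U_{\rm weak})=\tilde\Theta\big(\min\{T,\sqrt{XAT},A\sqrt T+A^{1/3}T^{2/3}\}\big),$$
$$R^*(\mathcal U_{\rm joint})=\tilde\Theta\big(\min\{T,\sqrt{XAT},A^{1/3}T^{2/3}\}\big).$$
The lower bounds lose only absolute constants. They hold for Bernoulli rewards, even if the learner knows the context sequence.

A single context needs about $A/\epsilon^2$ rounds to reach a small average regret $\epsilon$. By Theorem 3, the whole problem costs as much as $X$ separate contexts under unimodality over arms, $\min\{X,A+1/\epsilon\}$ under unimodality over contexts, and $\min\{X,1/\epsilon\}$ under both.

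The strict inequalities in Definition 1 matter even though they carry no margin. Every permutation matrix belongs to $\mathcal U_{\rm weak}$. By Lemma 1, one that contains a pinwheel cannot be approximated by matrices in $\mathcal U_{\rm joint}$.

### B. Proof of Theorem 3

*Lemma 7:* Let $1\le n\le\min\{X,T\}$ and $N=\lfloor T/n\rfloor$. Suppose that the first $nN$ rounds contain each of the contexts $1,\dots,n$ exactly $N$ times, in any order. Let the rewards be Bernoulli, with
$$\mu(x,a)=p_x+\epsilon\mathbf 1\{a=b_x\}\quad\text{for }x\le n,$$
where $p_x\in[1/4,1/2]$ and $\epsilon\le\min\{1/4,\sqrt{An/T}/12\}$. Let $(b_1,\dots,b_n)$ be random, and suppose that, given the other coordinates, each $b_x$ is uniform on a set of $k\ge\max\{2,A/2\}$ arms. Then every algorithm has expected regret at least $\epsilon T/8$.

*Proof:* Consider only the first $nN$ rounds. Fix $x$ and the other coordinates. Let $N_b$ count the plays of arm $b$ at context $x$. Write $\mathbb E_b$ for expectation when $b_x=b$, and $\mathbb E_0$ for expectation when row $x$ is constant at $p_x$.

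The divergence between Bernoulli distributions with means $p_x$ and $p_x+\epsilon$ is at most $16\epsilon^2/3$. The chain rule and Pinsker's inequality give
$$\mathbb E_b[N_b]\le\mathbb E_0[N_b]+N\sqrt{\tfrac83\epsilon^2\,\mathbb E_0[N_b]}.$$
Average over the $k$ values of $b$, and use Jensen's inequality and $\epsilon^2N\le k/72$. The average of $\mathbb E_b[N_b]$ is at most $N/k+N/\sqrt{27}\le3N/4$. Each of the $n$ contexts thus contributes regret at least $\epsilon N/4$, and $nN\ge T/2$. ∎

For Bernoulli rewards, the expected regret of a fixed algorithm on a fixed sequence is continuous in $\mu$. It therefore suffices to apply Lemma 7 to limits of matrices in the class. Below, $\zeta>0$ tends to zero.

*Arms only.* Take $n=\min\{X,T\}$, $p_x=1/4$, independent uniform $b_x$, and the largest $\epsilon$ allowed by Lemma 7. Rows $x>n$ copy row $n$, with $b_x=b_n$. Subtracting $\zeta|a-b_x|$ makes every row unimodal. The lower bound is $\Omega(\min\{T,\sqrt{XAT}\})$.

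*Joint unimodality.* Take independent uniform $b_x$ and
$$n=\min\{X,\lceil(T/A)^{1/3}\rceil\},\quad \epsilon=\min\Big\{\frac1{8n},\frac1{12}\sqrt{\frac{An}T}\Big\},\quad p_x=\frac14+2(x-1)\epsilon.$$
Rows $x>n$ again copy row $n$. Adding $\zeta(x-|a-b_x|)$ makes every row unimodal and every column strictly increasing.

If $T\le A$, then $n=1$ and $\epsilon\ge1/12$. Otherwise $n\le2(T/A)^{1/3}$, and so $\epsilon\ge\frac1{16}\min\{\sqrt{XA/T},(A/T)^{1/3}\}$. In both cases
$$R^*(\mathcal U_{\rm joint})\ge\tfrac1{128}\min\{T,\sqrt{XAT},A^{1/3}T^{2/3}\}.\tag{7}$$

*Contexts only, or ties allowed.* Take $n=\min\{X,\lfloor A/2\rfloor,T\}$, $p_x=1/4$, and the largest allowed $\epsilon$. Let $b_1,\dots,b_n$ be uniformly random distinct arms, so that $k=A-n+1$. Rows $x>n$ are constant at $1/4$.

Each row and each column has at most one raised entry, so $\mu\in\mathcal U_{\rm weak}$. Let $y_a$ be the row of the raised entry in column $a$, or 1 if there is none. Subtracting $\zeta|x-y_a|$ gives a matrix in $\mathcal U_{\rm ctx}$. Lemma 7 yields $\Omega(\min\{T,\sqrt{XAT},A\sqrt T\})$ for both classes. Both contain $\mathcal U_{\rm joint}$, so (7) also applies. The larger of the two bounds has the claimed order.

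*Upper bounds.* Exp3 with a decreasing learning rate has pseudo-regret at most $2\sqrt{nA\ln A}$ after any number $n$ of rounds [18, Th. 3.1]. By the Cauchy–Schwarz inequality, running one copy per context gives regret at most $2\sqrt{XAT\ln A}$ for any $\mu$. The remaining terms are the trivial bound $T$ and the bounds of Theorems 1 and 2. Given $X$, $A$, $T$ and the class, the learner runs the applicable algorithm with the smallest bound. ∎

## VIII. Conclusion

We determined the minimax regret of the contextual unimodal MAB up to logarithmic factors. For every exogenous arrival sequence, joint unimodality reduces the dependence on the number of contexts to a logarithm and the dependence on the number of arms to a cube root. Neither unimodality achieves this alone. The gain comes from a forbidden pattern that appears only when both are present.

The constants in Theorem 1 are large, and we make no claim about performance at short horizons. Its proof uses the fact that the arrivals do not react to the learner's actions. Whether the same rate is attainable under reactive arrivals remains open, as do the exact logarithmic factors.
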